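# The Optimal Rate of Center-Free Resource Allocation on Any Network, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract— This paper determines how fast a network can allocate resources when each node moves only along gradients evaluated by itself and its neighbors. The weights may be time-varying, non-symmetric and adaptive, and intermediate points may violate the budget. We consider smooth strongly convex costs with condition number $r\ge2$ and any number of resources. On every connected $n$-node graph, the optimal convergence time is $\sqrt{r\tau}$, up to factors polylogarithmic in $nr$. Here $\tau$ is the relaxation time of the fastest reversible Markov chain on the graph whose stationary probabilities are at least $1/(n+n/r)$. A new method attains this bound. We also give two settings in which the optimally weighted heavy-ball method cannot be substantially improved. For quadratic costs with $r$ much larger than $n$ times the diameter, it is optimal including the leading constant. Among symmetric time-invariant methods that remain stable when the lower Hessian bound is overestimated, it is optimal on quadratics within a factor depending only on $r$, even for a single resource.**

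## I. Introduction

In distributed resource allocation, the nodes of a network divide a fixed budget so as to minimize their total cost. Ho, Servi and Suri [1] proposed *center-free* methods, in which neighbors compare marginal costs and trade accordingly. Xiao and Boyd [2] optimized the weights of this iteration, and Ghadimi, Johansson and Shames [3] added a heavy-ball term. If the costs have condition number $r$ and the weight matrix has condition number $\kappa$, the resulting method converges locally in time of order $\sqrt{r\kappa}$. Nesterov's method achieves this order globally [4]. These results leave a basic question open: on a given network, how fast can *any* center-free method be?

The available lower bounds do not answer it. Those matching $\sqrt{r\kappa}$ hold on specially chosen graphs, such as weighted paths [5], [6]. They allow arbitrary messages, so they cannot hold on all graphs: relaying over a spanning tree gives time $O(D\sqrt r)$ when the diameter is $D$. Extra memory is known to be useless when only an interval containing the spectrum is available [7], but a designer who knows the graph has more information. The graph-by-graph bounds in [8] concern a different model, with stochastic gradients and limited bandwidth.

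This paper answers the question up to logarithmic factors, for every connected graph, every $r\ge2$ and an unrestricted number of resources. The effects of topology and conditioning do not separate. The relevant graph quantity is a form of the *almost mixing* time of Olesker-Taylor and Zanetti [9], evaluated at tolerance $1/r$. On stars, dumbbells and complete binary trees, for example, the optimal time is $\min\{r,\sqrt{nr}\}$ up to logarithms. The bound $\sqrt{r\kappa}$ is at least of order $\sqrt{nr}$ on these graphs, however the symmetric weights are chosen.

Section II defines the model. Section III presents the new method and the lower bounds, including a sharp one for ill-conditioned quadratic costs. Section IV treats time-invariant methods under uncertain Hessian bounds. Section V gives applications, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes, with neighbor sets $\mathcal N_i$, distances $D_{ij}$ and diameter $D$. For scalars or vectors $u_i$ with mean $\bar u$, write $\operatorname{Var}(u)=\sum_i\|u_i-\bar u\|^2$. Let
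$$\rho(K)=\frac{\sqrt K-1}{\sqrt K+1}.$$
All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. Resource Allocation

We consider
$$\text{minimize }\sum_{i=1}^n f_i(x_i)\quad\text{subject to }\sum_{i=1}^n x_i=x_{\rm tot},\qquad x_i\in\mathbb R^d. \tag{1}$$
Each $f_i$ is $L$-strongly convex with $U$-Lipschitz gradient. We normalize to $L=1$ and $U=r\ge2$, and put $\ell=\log(nr)$. At the optimum $x^\star$, all gradients equal a common price $p^\star$.

### B. Center-Free Methods

A sequence starting at a feasible $x(0)$ is *center-free* if
$$x_i(k)\in x_i(0)+\operatorname{span}\{\nabla f_j(x_j(t)):\ j\in\mathcal N_i\cup\{i\},\ t<k\}. \tag{2}$$
The scalar coefficients are arbitrary and may even depend on the costs. The returned point must be feasible, but intermediate points need not be. The definition covers multi-step methods of any length, switching or randomized weights, and line searches. It excludes forwarding a neighbor's gradient.

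Let $E_k$ be the supremum, over $d$, the costs and $x(0)\neq x^\star$, of the infimum of $\|x(k)-x^\star\|/\|x(0)-x^\star\|$ over such sequences. Restarting shows that $E_{k+k'}\le E_kE_{k'}$. Hence $q=\lim E_k^{1/k}$ exists, and $E_k\ge q^k$ for every $k$. The *optimal convergence time* is
$$T=\frac{1+q}{1-q}.$$
Reaching a small relative error $\varepsilon$ takes on the order of $T\log(1/\varepsilon)$ rounds. Restricting to quadratic costs defines $T_{\rm quad}\le T$.

### C. Two Graph Parameters

Real edge weights $w_{ij}$ define a symmetric matrix $W$ by $u^TWu=\sum_{\{i,j\}}w_{ij}(u_i-u_j)^2$. Let $\mathcal W$ be the space of these matrices. Let $\kappa_{\mathcal G}$ be the least value of $\lambda_n(W)/\lambda_2(W)$ over those $W\in\mathcal W$ that are positive definite on $\mathbf 1^\perp$. The heavy-ball method
$$x(k+1)=x(k)-\alpha W\nabla f(x(k))+\beta(x(k)-x(k-1)), \tag{3}$$
tuned as in [3], has convergence factor $\rho(r\kappa_{\mathcal G})$ on quadratics. Thus $T_{\rm quad}\le\sqrt{r\kappa_{\mathcal G}}$.

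The second parameter also assigns masses to the nodes. With $M=\operatorname{diag}(m_i)$, let
$$\tau=\min\Big\{\frac1{\lambda_2(M^{-1}W)}:\ w\ge0,\ \ m_i\ge\max\{1,W_{ii}\},\ \ \sum_i m_i\le n+\frac nr\Big\}. \tag{4}$$
The matrix $I-M^{-1}W$ is a reversible Markov chain with stationary distribution proportional to $m$. Its relaxation time is
$$\frac1{\lambda_2(M^{-1}W)}=\max_{u\text{ nonconstant}}\frac{\min_c\sum_i m_i(u_i-c)^2}{u^TWu}. \tag{5}$$
We have $1/2\le\tau\le2nD$. The lower bound follows from $W\preceq2M$, and the upper bound is verified in Section V.

## III. Optimal Center-Free Resource Allocation

**Theorem 1:** There are absolute constants $c,C>0$ such that, for every connected graph and every $r\ge2$,
$$\frac{c\sqrt{r\tau}}{\log(nr)}\le T_{\rm quad}\le T\le C\sqrt{r\tau}\,\log^4(nr).$$
The upper bound is attained by a method whose coefficients depend only on $\mathcal G$ and $r$.

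When $r\gg nD$, the next result gives the leading constant for quadratic costs and shows that (3) attains it.

**Theorem 2:** For every connected graph and every $r\ge2$,
$$\frac{\sqrt{r\kappa_{\mathcal G}}}{1+\sqrt{2nD/(r-1)}}\le T_{\rm quad}\le\sqrt{r\kappa_{\mathcal G}}.$$

### A. Acceleration with Virtual Storage

We first prove the upper bound in Theorem 1. Bottleneck nodes act as if they had extra storage, which lets their edges carry larger weights. Their modified gradients are expensive, so they are evaluated less often, as in gradient sliding [10].

Let $(w,m)$ attain (4), and write $W=BB^T$ with $B$ a weighted incidence matrix. Call node $i$ a *hub* if $m_i>2$. Put $c_i=m_i-1$ at hubs and $c_i=0$ elsewhere, so that $\sum_i c_i\le n/r$.

Given prices $p_i$, let $F_i=f_i$ at other nodes, and at hubs let
$$F_i(x)=\min_\xi\Big\{f_i(\xi)+p_i^T(x-\xi)+\frac{\|x-\xi\|^2}{2c_i}\Big\}. \tag{6}$$
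At a hub, $\nabla F_i(x)=\nabla f_i(\xi)$ for the minimizing $\xi$. At every node the conjugate is
$$F_i^*(\pi)=f_i^*(\pi)+\tfrac{c_i}2\|\pi-p_i\|^2.$$
Consequently $F_i$ is $1/m_i$-strongly convex. Its gradient is $2/m_i$-Lipschitz at hubs and $2r/m_i$-Lipschitz elsewhere.

For edge variables $y\in\operatorname{range}B^T$, define
$$\Psi(y)=\sum_iF_i\big(x_i(0)+(By)_i\big)=\Psi_0(y)+\Psi_1(y),$$
where $\Psi_1$ collects the hubs. The nonzero eigenvalues of $B^TM^{-1}B$ lie in $[1/\tau,2]$. So $\Psi$ is $1/\tau$-strongly convex, $\nabla\Psi_0$ is $4r$-Lipschitz, and $\nabla\Psi_1$ is $4$-Lipschitz.

At the minimizer of $\Psi$, all $\nabla F_i$ equal some $\pi$, and the allocation is
$$\hat x_i=\nabla f_i^*(\pi)+c_i(\pi-p_i). \tag{7}$$
Subtract $x_i^\star=\nabla f_i^*(p^\star)$, sum over $i$, and take the inner product with $\pi-p^\star$. Each $f_i^*$ is $1/r$-strongly convex, so
$$\|\pi-p^\star\|\le\frac{\sum_i c_i}{n/r+\sum_i c_i}\max_i\|p_i-p^\star\|\le\frac12\max_i\|p_i-p^\star\|. \tag{8}$$
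This is the reason for the allowance $n/r$ in (4).

The method has four nested loops.

1. Start from $p_i=\nabla f_i(x_i(0))$. Repeatedly minimize $\Psi$ and set $p_i\leftarrow\nabla F_i(\hat x_i)$.
2. Minimize $\Psi$ by applying Nesterov's method to its Moreau envelope. The envelope has gradient $z-\operatorname{prox}_\Psi(z)$ and condition number at most $1+\tau$.
3. Compute $\operatorname{prox}_\Psi(z)$ by iterating
$$y\leftarrow(\nabla\Psi_0+5I)^{-1}\big(z+4y-\nabla\Psi_1(y)\big). \tag{9}$$
This is a $4/5$-contraction, since $4I-\nabla\Psi_1$ is $4$-Lipschitz.
4. Evaluate (6) and the inverse in (9) by Nesterov's method. Both are minimizations with condition number at most $r+1$, and each step takes one round.

Each edge variable is a linear combination of gradients evaluated at its endpoints. Each $p_i$ is a gradient of $f_i$. Starting the local solves at $\xi=x_i(0)$ and the edge iterations at zero therefore ensures (2). The output $x(0)+By$ is exactly feasible.

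It remains to truncate the loops. Consider a $\mu$-strongly convex function with $\mu Q$-Lipschitz gradient and minimizer $\hat y$. With gradient errors at most $\delta$, Nesterov's constant-momentum method satisfies
$$\|y_k-\hat y\|\le\sqrt{2Q}\,e^{-k/(2\sqrt Q)}\|y_0-\hat y\|+4\sqrt Q\,\delta/\mu \tag{10}$$
by [11, Proposition 4]. Loops 1 and 3 obey analogous bounds, by (8) and contraction.

Let $R=\|x(0)-x^\star\|$, and let $y^\star\in\operatorname{range}B^T$ solve $x(0)+By^\star=x^\star$. Then $\|y^\star\|\le\sqrt\tau R$. Call $p^\star$, $y^\star$ and $x_i^\star$ the *reference values* of the prices, edge variables and local variables. Every loop starts within $(nr)^{O(1)}R$ of its reference value. Its exact limit equals that value when its inputs equal theirs. The limit is also $(nr)^{O(1)}$-Lipschitz in the inputs, by the curvature bounds above together with $\tau\le2n^2$ and $m_i\le2n$.

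Suppose a loop receives inputs within $(nr)^aR$ of their reference values and must reach accuracy $(nr)^{-a}R$. By (10) or its analogue, there is an $a'$, depending only on $a$, for which steps of accuracy $(nr)^{-a'}R$ suffice. The same bound keeps the inputs passed to the next loop within $(nr)^{a'}R$ of their reference values.

There are only four levels, so all these exponents are absolute constants. The loops need $O(\ell)$, $O(\sqrt\tau\ell)$, $O(\ell)$ and $O(\sqrt r\ell)$ steps respectively, independently of $R$. By (7) and (8), the output is then within $R/2$ of $x^\star$. Restarting gives $T=O(\sqrt{r\tau}\,\ell^4)$. ∎

### B. Hard Instances

As in the polynomial method of [12], [13], we use costs depending on a parameter $h$. The iterates will be polynomials in $h$, while the optimum has a pole. The graph determines how close the pole can come to $[1,r]$.

**Lemma 1:** Let $h_*<1$, $m\ge1$ and $K=(r-h_*)/(1-h_*)$. There are points $h_0,\dots,h_m\in[1,r]$ and probabilities $\omega_0,\dots,\omega_m$ such that every polynomial $P$ of degree at most $m$ satisfies
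$$\sum_s\omega_sP(h_s)^2\ge\rho(K)^{2m}P(h_*)^2.$$

*Proof:* Interpolate at the extremal points of the degree-$m$ Chebyshev polynomial $C_m$ for $[1,r]$. The Lagrange coefficients at $h_*$ alternate in sign, so their absolute values sum to $|C_m(h_*)|\le\rho(K)^{-m}$. Take $\omega_s$ proportional to these absolute values and apply Cauchy–Schwarz. ∎

We use the lemma with $x(0)=0$ and $x_{\rm tot}=0$. Given quadratic costs indexed by $h$, form the direct sum of the instances at $h_0,\dots,h_m$. Multiply the linear terms in block $s$ by $\sqrt{\omega_s}(h_s-h_*)$. The coefficients in (2) are then the same in all blocks, however they were chosen.

For example, take $f_i(x)=hx^2/2-b_ix$ with $\sum_i b_i=0$ and $b\ne0$. The expression $h(x_i^\star-x_i(k))$ is a polynomial of degree at most $k$ with value $b_i$ at $h_*=0$. This gives the classical bound
$$T_{\rm quad}\ge\sqrt r. \tag{11}$$

Let $\mathcal P$ be the space of symmetric polynomial matrices $\Gamma(\eta)$ with constant diagonal and $\deg\Gamma_{ij}\le D_{ij}-1$ for $i\ne j$. Let $\mathcal P_+$ consist of those that are positive semidefinite on $[0,1]$.

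**Lemma 2:** Let $\kappa>0$. If some $\Gamma\in\mathcal P_+$ satisfies
$$\frac{1-1/r}{n}\,\mathbf 1^T\Gamma(-1/\kappa)\mathbf 1>\operatorname{tr}\Gamma, \tag{12}$$
then $T_{\rm quad}^2\ge r(1+\kappa)$.

*Proof:* After adding a small multiple of $I$, we may assume that the diagonal is positive. Define
$$\eta(h)=\frac{r(h-1)}{(r-1)h},\qquad G_{ij}(h)=\frac{\Gamma_{ij}(\eta(h))}{\sqrt{\Gamma_{ii}\Gamma_{jj}}},\qquad N(h)=rI-\frac{r-h}{n}G(h).$$
For $i\ne j$, the entry $G_{ij}$ is a polynomial in $1/h$ of degree at most $D_{ij}-1$. For $h\in[1,r]$ we have $\eta(h)\in[0,1]$, so $G(h)$ is the Gram matrix of unit vectors $\psi_i(h)\in\mathbb R^n$.

*The pole.* Since $G(1)\preceq nI$, we have $N(1)\succ0$. At $h_\kappa=r\kappa/(r\kappa+r-1)\in(0,1)$ we have $\eta=-1/\kappa$. Testing with the vector $(\sqrt{\Gamma_{ii}})_i$ and using (12) shows that $N(h_\kappa)$ has a negative eigenvalue. Hence $N(h_*)y=0$ for some $h_*\in(h_\kappa,1)$ and some unit vector $y$. Moreover,
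$$K=\frac{r-h_*}{1-h_*}\ge\frac{r-h_\kappa}{1-h_\kappa}=r(1+\kappa).$$

*The costs.* The vector $b(h)=h^{D-1}N(h)y/(h-h_*)$ is a polynomial of degree at most $D-1$. Set
$$f_i(x)=\frac h2\|x\|^2+\frac{r-h}2(\psi_i^Tx)^2-b_i\psi_i^Tx.$$
The Hessian has eigenvalues $h$ and $r$, so these costs are admissible for $h\in[1,r]$. With $\bar\psi=\frac1n\sum_jy_j\psi_j$, the optimum is
$$x_i^\star=\frac{h^{D-1}}{h-h_*}(y_i\psi_i-\bar\psi). \tag{13}$$
Indeed, these vectors sum to zero, and every gradient there equals $-h^D\bar\psi/(h-h_*)$. Also $(h-h_*)\|x^\star\|\le r^{D-1}$.

*The iterates.* We claim that $x_i(k)=\sum_jc_{ij}(h)\psi_j(h)$, where each $c_{ij}$ is a polynomial of degree at most $k+D-2$, divisible by $h^{D_{ij}-1}$ when $j\ne i$. This holds at $k=0$, with all coefficients zero.

If it holds at step $k$, divisibility makes $\psi_i^Tx_i(k)=\sum_jG_{ij}c_{ij}$ a polynomial of degree at most $k+D-2$. The gradient at node $i$ therefore has polynomial coefficients of degree at most $k+D-1$. For $j\ne i$, its coefficient on $\psi_j$ is $hc_{ij}$, which is divisible by $h^{D_{ij}}$. Passing to a neighbor changes $D_{ij}$ by at most one, so (2) completes the induction.

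*The error.* It follows that
$$P(h)=(h-h_*)\sum_iy_i\psi_i^T\big(x_i^\star-x_i(k)\big)$$
is a polynomial of degree at most $m=k+D-1$. By (13) and $N(h_*)y=0$,
$$P(h_*)=h_*^{D-1}\Big(1-\frac{y^TG(h_*)y}{n}\Big)=-\frac{h_*^D}{r-h_*}\ne0.$$
On $[1,r]$ we have $|P(h)|\le(h-h_*)\|x^\star-x(k)\|$. In the direct sum from Lemma 1, the initial error is thus at most $r^{D-1}$, while the error at step $k$ is at least $\rho(K)^m|P(h_*)|$. Taking $k$th roots proves the claim. ∎

### C. Proof of Theorem 2

The number $\kappa_{\mathcal G}$ is the least $t$ such that some $W\in\mathcal W$ satisfies $I\preceq W\preceq tI$ on $\mathbf 1^\perp$. This semidefinite program is strictly feasible. Its dual therefore gives $X,Y\succeq0$, both annihilating $\mathbf 1$, with
$$\operatorname{tr}X=\kappa_{\mathcal G},\qquad\operatorname{tr}Y=1,\qquad X-Y\perp\mathcal W.$$
Write $X$ and $Y$ as Gram matrices of vectors $u_i$ and $v_i$. These are two placements of the graph with equal edge lengths (cf. [14]). Summing along a shortest path gives
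$$\|u_i-u_j\|^2\le D\sum_{\{a,b\}\text{ on the path}}\|v_a-v_b\|^2\le4D.$$

For $t>0$, the matrices $P_{ij}=e^{-t\|u_i-u_j\|^2/2}$ and $Q_{ij}=e^{-t\|v_i-v_j\|^2/2}$ are positive semidefinite. They agree on the edges and on the diagonal. Thus $\Gamma=\eta P+(1-\eta)Q$ belongs to $\mathcal P_+$.

Put $\gamma_P=1-\mathbf 1^TP\mathbf 1/n^2$, and define $\gamma_Q$ likewise. The inequalities $s/(1+s)\le1-e^{-s}\le s$ give
$$\gamma_P\ge\frac{t\kappa_{\mathcal G}}{n(1+2tD)},\qquad\gamma_Q\le\frac tn.$$
Condition (12) reads $\gamma_P>(1+\kappa)\gamma_Q+\kappa/(r-1)$. Define $\kappa$ by $1+\kappa=\gamma_P/(\gamma_Q+1/(r-1))$. Apply Lemma 2 if $\kappa>0$, and (11) otherwise. In both cases,
$$T_{\rm quad}^2\ge\frac{r\kappa_{\mathcal G}}{(1+2tD)\big(1+\frac{n}{t(r-1)}\big)}.$$
Taking $t^2=n/(2D(r-1))$ proves the lower bound. The upper bound is attained by (3). ∎

### D. The Lower Bound for All Condition Numbers

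We now show that a fast method forces the existence of a fast Markov chain. Set $\kappa=T_{\rm quad}^2/r$, which is at least one by (11). The first step produces an operator that resembles a Laplacian with hidden nodes of total mass $1/r$.

**Lemma 3:** There are a symmetric operator $A$ on a finite-dimensional Euclidean space, a unit vector $g$ and orthonormal vectors $e_1,\dots,e_n$ such that:

- (a) $Ag=0$, and the spectrum of $A$ on $g^\perp$ lies in $[1/\kappa,1+1/\kappa]$;
- (b) $\langle g,e_i\rangle=\sqrt{(1-1/r)/n}$ for every $i$;
- (c) $\langle e_i,A^ke_j\rangle=0$ whenever $k<D_{ij}$.

Moreover, $D^2=O(\kappa\ell^2)$.

*Proof:* By Lemma 2, the right side of (12) minus its left side is a linear functional that is nonnegative on $\mathcal P_+$. Consider the functionals $\Gamma\mapsto v^T\Gamma(\eta)v$ with $\|v\|=1$ and $\eta\in[0,1]$. They form a compact set and all equal one at $\Gamma=I$. Their conic hull is therefore closed, and it is the dual cone of $\mathcal P_+$. Hence
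$$\operatorname{tr}\Gamma=\sum_{s=0}^Sv_s^T\Gamma(\eta_s)v_s\qquad(\Gamma\in\mathcal P), \tag{14}$$
where $\eta_0=-1/\kappa$, $v_0=\sqrt{(1-1/r)/n}\,\mathbf 1$, and the other $\eta_s$ lie in $[0,1]$.

Let $A=\operatorname{diag}(\eta_s+1/\kappa)$, let $g$ be the coordinate vector with index $0$, and let $e_i=((v_s)_i)_s$. Then (a) and (b) hold. Applying (14) to matrices supported on one symmetric pair of entries gives orthonormality and (c).

Finally, take $D_{ij}=D$. Let $P$ be the Chebyshev polynomial of degree $D-1$ for the interval in (a), normalized by $P(0)=1$. Then
$$0=\langle e_i,P(A)e_j\rangle\ge\frac1{2n}-2\rho(1+\kappa)^{D-1}.$$
Since $\rho(K)\le e^{-2/\sqrt K}$, this gives $D-1\le\frac12\sqrt{1+\kappa}\log(4n)$. ∎

The entries of $A$ may have either sign, and its hidden coordinates have no location in the graph. It nevertheless yields an inequality on $\mathcal G$ itself.

**Lemma 4:** Suppose $u\in\mathbb R^n$ and $a_i\ge0$ satisfy $|u_i-u_j|\le a_i+a_j$ on every edge. Then
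$$\operatorname{Var}(u)\le O(\kappa\ell)\Big(\sum_ia_i^2+\frac nr\max_ia_i^2\Big).$$

*Proof:* The case $a=0$ is trivial, so scale to $\max_i a_i=1$. Then $|u_i-u_j|\le2D_{ij}$. Increase each $a_i$ to at least $r^{-1/2}$, which adds at most $n/r$ to $\sum_i a_i^2$.

*Locating the hidden coordinates.* Give the vector $A^ke_i$ the label $u_i+3k$. Apply Gram–Schmidt in order of increasing label, discarding dependent vectors. If $k\ge1$ and $u_i+3k\le u_j$, then $k<D_{ij}$. By (c) and orthonormality, each $e_j$ is orthogonal to all its predecessors and survives unchanged.

We obtain an orthonormal basis of an $A$-invariant subspace. This subspace contains $g$, because the projection onto $\ker A$ is a polynomial in $A$. From now on we work in this basis, whose labels $u_\alpha$ extend the $u_i$.

Multiplication by $A$ raises labels by at most three. By symmetry, $A_{\alpha\beta}=0$ when $|u_\alpha-u_\beta|>3$. Give each additional basis vector the radius $a_\alpha=3$. Together with (c), this shows that $A_{\alpha\beta}\ne0$ only if the intervals $I_\alpha$ and $I_\beta$ intersect, where $I_\alpha=[u_\alpha-a_\alpha,u_\alpha+a_\alpha]$.

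*A local factorization.* Perform Cholesky elimination in order of increasing right endpoint $t_\alpha=u_\alpha+a_\alpha$, as is standard for chordal patterns [15]. Every remaining interval that meets $I_\alpha$ contains $t_\alpha$, so elimination preserves the intersection pattern. A zero pivot has a zero row and is skipped. Thus $A=V^TV$, where $V_{\alpha\beta}\ne0$ implies $|u_\beta-t_\alpha|\le a_\beta$.

Let $z_\beta=u_\beta g_\beta$. Since $Vg=0$,
$$(Vz)_\alpha=\sum_\beta V_{\alpha\beta}(u_\beta-t_\alpha)g_\beta. \tag{15}$$

*Summing over scales.* Group the indices by $a_\beta\in(s/2,s]$, with $s$ a power of two. There are $J\le3+\frac12\log_2r$ groups. The Fourier series of the triangle wave gives
$$x=s\sum_{m\in\mathbb Z}\theta_me^{\mathrm i\pi mx/(2s)}\quad(|x|\le s),\qquad\sum_m|\theta_m|=1.$$
Substitute $x=u_\beta-t_\alpha$. Each exponential multiplies $V$ on the left and right by diagonal unitary matrices. Hence one group contributes to (15) a vector of norm at most $s\|V\|(\sum_{\beta\text{ in the group}}g_\beta^2)^{1/2}$.

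Now $\|V\|^2\le2$, and (b) says that the additional coordinates of $g$ have squared norm $1/r$. Therefore
$$z^TAz\le8J\sum_\beta a_\beta^2g_\beta^2\le8J\Big(\frac1n\sum_ia_i^2+\frac9r\Big).$$
On the other hand, (a) and (b) give
$$z^TAz\ge\frac1\kappa\min_c\|z-cg\|^2\ge\frac{\operatorname{Var}(u)}{2n\kappa}.$$
Comparing the two bounds proves the lemma. ∎

Let $\mathcal C$ be the compact convex set of weights $w\ge0$ with $\sum_i(W_{ii}-1)_+\le n/r$. The next lemma converts such weights into a chain admissible in (4). It adapts the weighted spanning tree of [9].

**Lemma 5:** If $w\in\mathcal C$ and $\lambda_2(W)=\gamma>0$, then $\tau\le\max\{6/\gamma,42D^2\}$.

*Proof:* Fix a breadth-first tree with root $o$. For node weights $c_i\ge0$, let $c(e)$ be their sum below the tree edge $e$. Writing $\Delta_eu$ for the difference of $u$ across $e$, Cauchy–Schwarz along paths gives
$$\sum_ic_i(u_i-u_o)^2\le D\sum_ec(e)(\Delta_eu)^2. \tag{16}$$

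Take $c_i=(W_{ii}-1)_++1/r$. Define tree weights $w'_e=c(e)/D$, and put $c_i'=c_i+W'_{ii}$. Each node lies below at most $D$ edges, so $c'(e)\le3c(e)$ and $\sum_i c_i'\le6n/r$. Since $c_i'\ge1/r$, we also have $(n/r)(\bar u-u_o)^2\le\sum_i c_i'(u_i-u_o)^2$. Applying (16) to $c'$ gives
$$\sum_ic_i'(u_i-\bar u)^2\le14\sum_ic_i'(u_i-u_o)^2\le42D^2\,u^TW'u.$$
The masses $m_i=1+c_i'/6$ and weights $(w+w')/6$ are admissible in (4), and
$$\sum_i m_i(u_i-\bar u)^2\le\gamma^{-1}u^TWu+7D^2u^TW'u.$$
The claim follows from (5). ∎

*Proof of the lower bound in Theorem 1:* We use duality and dimension reduction as in the analysis of fastest mixing chains [9], [16]. Let $\gamma=\max_{w\in\mathcal C}\lambda_2(W)$. The minimax theorem gives vectors $u_i$ with $\operatorname{Var}(u)=1$ and
$$\gamma=\max_{w\in\mathcal C}\sum_{\{i,j\}}w_{ij}\|u_i-u_j\|^2.$$
Linear programming duality then gives $b_i\ge0$ such that $b_i+b_j\ge\|u_i-u_j\|^2$ on edges and
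$$\gamma=\sum_ib_i+\frac nr\max_ib_i.$$

Let $\zeta$ be a standard Gaussian vector, and set $\tilde u_i=\zeta^Tu_i$. The variable $\operatorname{Var}(\tilde u)$ has mean one and second moment at most three. By Paley–Zygmund, it is at least $1/2$ with probability at least $1/12$. With $t^2=2\log(13n^2)$, the probability that some edge violates $|\tilde u_i-\tilde u_j|\le t\|u_i-u_j\|$ is at most $1/13$.

Some $\zeta$ therefore has both properties. Lemma 4 with $a_i=t\sqrt{b_i}$ gives $1/\gamma=O(\kappa\ell^2)$. Lemmas 3 and 5 now give $\tau=O(\kappa\ell^2)$. Since $\kappa=T_{\rm quad}^2/r$, the proof is complete. ∎

The argument also gives a design rule. One semidefinite program over $\mathcal C$, followed by the tree construction, yields a relaxation time within a polylogarithmic factor of $\tau$.

## IV. Robustness Analysis

The preceding lower bounds use many resources. We now take $d=1$, as in [3], and consider time-invariant methods
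$$x(k)=x(0)-\sum_{t<k}W_{k-t}\nabla f(x(t)),\qquad W_1,W_2,\ldots\in\mathcal W. \tag{17}$$
Each edge may thus apply its own linear filter, of any order, to the difference in marginal costs. Method (3) corresponds to $W_m=\alpha(1+\beta+\dots+\beta^{m-1})W$.

On quadratics, (3) stays stable when the true curvature is smaller than the assumed lower bound [3]. The next result shows that, within (17), this property rules out any substantial improvement, whatever the size of the graph.

**Theorem 3:** Apply (17) to $f_i(x)=hx^2/2$ with $x_{\rm tot}=0$. Suppose that for every feasible initial point the iterates are bounded when $0<h\le r$, and satisfy $\limsup_k\|x(k)\|^{1/k}\le q$ when $1\le h\le r$, where $0<q<1$. Then
$$\frac{1+q}{1-q}\ge\frac{r^{1/3}-1}{r^{1/3}+1}\sqrt{r\kappa_{\mathcal G}}.$$

Gain-margin arguments are known to give the centralized heavy-ball bound [17], [18]. Here we use one to extract a well-conditioned sparse matrix from the method.

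*Proof:* Work on $\mathbf 1^\perp$ with the power series
$$W(z)=\sum_{m\ge1}W_mz^m,\qquad S_h(z)=(I+hW(z))^{-1}.$$
By (17), $S_h(z)x(0)=(1-z)\sum_kx(k)z^k$. So $S_h$ is holomorphic for $|z|<1$ when $0<h\le r$. When $1\le h\le r$, it is holomorphic for $|z|<1/q$ and vanishes at $z=1$. Put $t(z)=(1+z)/(1-z)$.

We first establish a Schwarz inequality. Suppose $S_h$ is holomorphic for $|z|<1/\theta$ for all $h\in[a,r]$, where $0<a<r$. Let
$$F(z)=\frac arI+\Big(1-\frac ar\Big)S_r(z)=(I+aW(z))S_r(z).$$
For $s\ge0$ and $h=(a+sr)/(1+s)$, the matrix $F+sI$ has the holomorphic inverse
$$\frac1{1+s}\Big[\frac rhI+\Big(1-\frac rh\Big)S_h\Big].$$
The spectrum of $F$ therefore avoids $(-\infty,0]$.

If $F(z_0)=cI$ at a real point $z_0$, then
$$\Phi=(F^{1/2}-\sqrt cI)(F^{1/2}+\sqrt cI)^{-1}$$
is holomorphic, has spectral radius below one, and vanishes at $z_0$. The spectral radius of a holomorphic matrix function is subharmonic [19]. Dividing $\Phi$ by $\theta(z-z_0)/(1-\theta^2zz_0)$ and applying the maximum principle bounds its spectral radius by the modulus of that factor. For real $z$, the matrix $F(z)$ is real symmetric. Its eigenvalues $\phi$ are thus positive and satisfy
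$$|\log(\phi/c)|\le2\,|\log t(\theta z)-\log t(\theta z_0)|. \tag{18}$$

Let $0\le z<1$, and let $\sigma$ be an eigenvalue of $S_r(z)$. Apply (18) first with $\theta=1$, $z_0=0$ and $a\downarrow0$. Then apply it with $\theta=q$, $z_0=1$ and $a=1$. This gives
$$\sigma\ge t(z)^{-2},\qquad1+(r-1)\sigma\le\big(t(q)/t(qz)\big)^2. \tag{19}$$
At $z=0$, the second bound gives $t(q)\ge\sqrt r$. With $b=r^{1/3}$, we may therefore choose $z\in(0,1)$ such that $t(z)=t(q)/(b-1)$. The identity
$$t(qz)=\frac{t(q)t(z)+1}{t(q)+t(z)}$$
then gives $t(q)/t(qz)\le b$. By (19), the eigenvalues of $S_r(z)^{-1}-I$ lie in
$$\Big[\frac{b^2}{b+1},\ \frac{t(q)^2}{(b-1)^2}\Big].$$

Extend this matrix by zero on $\mathbf 1$. It is the meromorphic continuation of $rW(z)$, so it belongs to $\mathcal W$ by the identity theorem. Its condition number is at least $\kappa_{\mathcal G}$. Hence
$$r\kappa_{\mathcal G}\le t(q)^2\frac{b(b+1)}{(b-1)^2}\le t(q)^2\Big(\frac{b+1}{b-1}\Big)^2.\qquad\blacksquare$$

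## V. Further Applications

### A. Networks with and without Bottlenecks

**Corollary 1:** For $r\ge2$, the following statements hold up to factors polylogarithmic in $nr$.

1. Every graph has $T\le\min\{Dr,\sqrt{nDr}\}$. Equality holds for two cliques of at least $n/3$ nodes each, joined by a path.
2. Stars, dumbbells (two equal cliques joined by an edge) and complete binary trees have $T=\min\{r,\sqrt{nr}\}$.
3. Paths and rings have $T=n\sqrt r$.

*Proof:* By Theorem 1, it suffices to estimate $\tau$. Let $n_e$ be the number of nodes below edge $e$ of a breadth-first tree. The weights $n_e/(2n)$ are admissible with unit masses, and (16) gives $\tau\le2nD$. The weights $n_e/(2rD)$ belong to $\mathcal C$ and have $\lambda_2\ge1/(2rD^2)$. Lemma 5 then gives $\tau=O(rD^2)$.

For the lower bounds we use (5). In case 1, let $u$ be constant on each clique and increase by one along each path edge. Then $\operatorname{Var}(u)=\Omega(nD^2)$ and $u^TWu\le D+n/r$.

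In case 2, for $n\ge4$, a single node $o$ separates the rest into two sets of size at least $n/4$. Let $u=\pm1$ on these sets and $u_o=0$. Then $\operatorname{Var}(u)\ge n/2$ and $u^TWu=W_{oo}\le1+n/r$.

In case 3, let $u$ be the distance from a fixed node. Then $\operatorname{Var}(u)=\Omega(n^3)$ and $u^TWu\le n$. ∎

In case 2, the identity $u^TWu=W_{oo}$ also holds for signed weights, so $\kappa_{\mathcal G}\ge n/2$. These networks therefore have a transition near $r=n$. Well below it, virtual storage improves on (3) by a factor of about $\sqrt{n/r}$, and the optimal time grows linearly in $r$, both up to logarithms. Well above it, Theorem 2 shows that (3) is asymptotically optimal on quadratics.

### B. Consensus Optimization by Dual Decomposition

Consider minimizing $\sum_i g_i(\theta)$, where each $g_i$ is $1/r$-strongly convex with $1$-Lipschitz gradient. The dual problem is (1) with $f_i=g_i^*$ and $x_{\rm tot}=0$. The gradient $\nabla f_i(x_i)$ is the minimizer of $g_i(\theta)-x_i^T\theta$.

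A dual method is thus center-free when each node updates its multiplier by linear combinations of its own and its neighbors' local minimizers. Theorems 1 and 2 give the optimal rate at which the multipliers of such methods can converge.

## VI. Conclusions

We determined the optimal convergence time of center-free resource allocation, up to logarithmic factors, on every connected graph, for $r\ge2$ and an unrestricted number of resources. It is governed by the fastest chain that may move about a fraction $1/r$ of its stationary mass to the bottlenecks. We also identified two settings in which the heavy-ball method is essentially optimal on quadratics.

Several questions remain. We have not closed the logarithmic gap in Theorem 1 or treated node-dependent Hessian bounds. The new method evaluates gradients at infeasible points, and we have not shown that its rate can be reached with every query feasible.
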